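# A symmetric rank-one method with optimal deterministic complexity for finding second-order points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbf R^n\to\mathbf R$ have an $L$-Lipschitz Hessian, with $L$ known and $f(x_0)-\inf f\le\Delta$. We give a symmetric rank-one (SR1) method, based on a modified secant condition and a diagonal shift, whose matrices stay below the Hessian if the initial matrix does. Its denominators are always positive, and all its limit points satisfy the second-order necessary conditions. If a limit point has a positive definite Hessian, the convergence is Q-superlinear. With a suitable initial matrix, the method finds a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt{L\varepsilon}\,I$ in $O(n+nT)$ function and gradient evaluations, where $T=\sqrt L\,\Delta\,\varepsilon^{-3/2}$. We then prove that this is optimal. For all $n\ge61$ and all $T$ above an absolute constant, every deterministic method needs $\Omega(nT)$ evaluations in the worst case. This holds even if the method may use Hessian-vector products, and full Hessians at the price of $n$ evaluations each.

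*AMS 2020 Mathematics Subject Classification.* 90C53, 90C60, 90C26.

*Key words and phrases.* Symmetric rank-one method, modified secant condition, saddle point, evaluation complexity, lower bound.

## §1. Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ may be nonconvex, its gradient is $g$, and its Hessian $H$ is Lipschitz continuous with constant $L$. Given a step $s_k$ and $y_k=g(x_k+s_k)-g(x_k)$, the SR1 formula for a modified secant condition $B_{k+1}s_k=z_k=y_k+q_k$ reads

$$B_{k+1}=B_k+\frac{\widehat r_k\widehat r_k^{T}}{\widehat r_k^{T}s_k},\qquad \widehat r_k=z_k-B_ks_k. \tag{1.2}$$

Narushima [13] analyzed (1.2) for a class of vectors $q_k$ covering the conditions of [11, 20, 22], extending the SR1 theory of [2, 7]. His results assume a lower bound on $|\widehat r_k^Ts_k|$, together with bounded matrices or uniformly linearly independent steps. He closed by asking whether $q_k$ can be chosen so that $\widehat r_k^Ts_k>0$ for every $k$.

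One reason to use SR1 in a trust region is that it can represent negative curvature. With exact Hessians, trust region methods reach points satisfying the second-order necessary conditions [17]. The global theory in [2, 13] instead excludes saddle points by assumption, and the difficulty is real. For $f(\xi_1,\xi_2)=\xi_1^2/2+\cos\xi_2$ and $B_0=I$, the full step from $(1,0)$ lands on a saddle point without revealing any negative curvature.

These two matters are connected. The denominator in (1.2) is positive when the matrix being updated lies strictly below the Hessian, and such a matrix cannot miss a direction of negative curvature. We use this to obtain a second-order guarantee from secant information, and we determine what such a guarantee must cost. Following [15], call $x$ an *$\varepsilon$-second-order point* if

$$\|g(x)\|\le\varepsilon,\qquad H(x)\succeq-\sqrt{L\varepsilon}\,I. \tag{1.3}$$

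Let $f(x_0)-\inf f\le\Delta$ and put $T=\sqrt L\,\Delta\,\varepsilon^{-3/2}$.

The cubic Newton method attains (1.3) with $O(T)$ Hessians [15]. With finite differences, this becomes $O(nT)$ gradients; see [5], and [6] for a version with secant updates between periodic recomputations. If only $\|g\|\le\varepsilon$ is required, reusing curvature information lowers the factor $n$ to $n^{1/2}$ [8] and even to $n^{1/3}$ [1, 12]. One would expect a similar saving for (1.3).

The known lower bounds do not exclude such a saving. Those of [3, 23] use a dimension at least as large as the number of queries. A single saddle point can cost a deterministic method $(n-1)/2$ queries [9, Proposition 9.2]. We know of no earlier bound containing the product of $n$ and $T$.

Our results are as follows.

1. If $L$ is known and $B_0\preceq H(x_0)$, a shifted form of (1.2) gives a method with positive denominators whose limit points all satisfy the second-order necessary conditions. If a limit point is a nondegenerate minimizer, the method eventually uses one evaluation per iteration and converges Q-superlinearly. Nothing is assumed about the generated steps or matrices.
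2. With a suitable $B_0$, the method attains and certifies (1.3) in $O(n+nT)$ evaluations.
3. For $n\ge61$ and $T$ above an absolute constant, every deterministic method needs $\Omega(nT)$ evaluations in the worst case. No relation between $n$ and $\varepsilon$ is required.

In this range the deterministic complexity of (1.3) is therefore $\Theta(nT)$. No secant condition or scheme for reusing Hessians can improve this order.

We use several known ideas. Keeping $B_k$ on one side of the Hessian and measuring the error by its trace comes from [16]. It was applied to SR1 in [21], and with cubic regularization in [19]. Those papers keep $B_k$ above the Hessian, which gives no second-order guarantee. Our lower bound uses a resisting oracle [14] and a hidden path. Hidden paths go back to Vavasis [18], and were recently used in [24] to prove the optimality of gradient descent in fixed dimension. The new feature here is that each unit of descent along the path costs $\Omega(n)$ queries, however long the path is.

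Section 2 introduces the update, Section 3 analyzes the method, and Section 4 proves the lower bound. Vector norms are Euclidean, and other norms are the induced operator norms. An *evaluation* means computing $f$ and $g$ at one point.

## §2. An SR1 update that stays below the Hessian

We work under the following conditions.

**Assumption.**

A1. The function $f$ is twice continuously differentiable, and a constant $L>0$ is known with $\|H(x)-H(x')\|\le L\|x-x'\|$ for all $x,x'$.

A2. The initial matrix is symmetric and satisfies $B_0\preceq H(x_0)$.

Let $s_k\ne0$, and let $x_{k+1}$ be either $x_k+s_k$ or $x_k$. We impose the modified secant condition

$$B_{k+1}s_k=z_k,\qquad z_k=y_k-\tfrac12L\|s_k\|s_k. \tag{2.1}$$

This condition belongs to the class of [13]. It has the form proposed by Li and Fukushima [11], with the opposite sign. We satisfy it by the update

$$\widetilde B_k=B_k-2L\|s_k\|I,\qquad \widehat r_k=z_k-\widetilde B_ks_k,\qquad B_{k+1}=\widetilde B_k+\frac{\widehat r_k\widehat r_k^T}{\widehat r_k^Ts_k}. \tag{2.2}$$

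The shift is the only departure from (1.2). Some such step is needed, because matrices that only increase cannot remain below a decreasing Hessian.

Define

$$e_k=\operatorname{tr}(H(x_k)-B_k),\qquad \eta_k=\frac{\|(H(x_k)-B_k)s_k\|}{\|s_k\|}.$$

**Lemma 2.1.** *Under* A1 *and* A2, *for all $k$ we have $B_k\preceq H(x_k)$, $\ \widehat r_k^Ts_k\ge L\|s_k\|^3>0$, and*

$$0\le e_{k+1}\le e_k-\eta_k+5nL\|s_k\|. \tag{2.3}$$

*Proof.* Suppose that $B_k\preceq H(x_k)$. Put $\alpha=L\|s_k\|$ and

$$G=\int_0^1H(x_k+ts_k)\,dt-\frac\alpha2I.$$

Then $z_k=Gs_k$. By A1, $H(x_k)-\alpha I\preceq G\preceq H(x_k)$ and $G\preceq H(x_k+s_k)$. Thus $E=G-\widetilde B_k$ satisfies $\widehat r_k=Es_k$ and

$$\alpha I\preceq E-(H(x_k)-B_k)\preceq2\alpha I. \tag{2.4}$$

In particular $E\succeq\alpha I$, which gives the bound on the denominator. By the Cauchy–Schwarz inequality,

$$G-B_{k+1}=E-\frac{Es_ks_k^TE}{s_k^TEs_k}\succeq0.$$

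Hence $B_{k+1}\preceq H(x_{k+1})$ for either choice of $x_{k+1}$, and the induction continues.

By (2.4), the rank-one term in (2.2) has trace

$$\frac{\|\widehat r_k\|^2}{\widehat r_k^Ts_k}\ge\frac{\|\widehat r_k\|}{\|s_k\|}\ge\eta_k-2\alpha.$$

The shift lowers the trace of $B_k$ by $2n\alpha$, and the trace of the Hessian rises by at most $n\alpha$. This proves (2.3). □

If a bound $M\ge\|H(x_0)\|$ is known, then $B_0=-MI$ satisfies A2 with $e_0\le2nM$. Alternatively, take $n$ forward differences of $g$ at $x_0$ with increment $\sqrt{\varepsilon/(nL)}$. They approximate $H(x_0)$ to within $\frac12\sqrt{L\varepsilon}$. Symmetrizing and subtracting $\frac12\sqrt{L\varepsilon}\,I$ gives A2 with

$$e_0\le n\sqrt{L\varepsilon}. \tag{2.5}$$

## §3. Global and local behavior of the method

We compute steps by cubic regularization. As in [2, 13], the matrix is also updated along rejected directions.

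**Algorithm LSR1** (lower SR1).

*Step 0.* Choose $x_0$, $B_0$ and $\sigma\ge L$. Put $\tau=\min\{1,\sigma/(30nL)\}$ and $k=0$.

*Step 1.* Find a global minimizer $d_k$ of
$$g(x_k)^Td+\tfrac12d^TB_kd+\tfrac\sigma3\|d\|^3.$$
If $d_k=0$, stop.

*Step 2.* If
$$f(x_k)-f(x_k+d_k)\ge\tfrac1{12}\|d_k\|\max\{\sigma\|d_k\|^2,\ \|g(x_k+d_k)\|\}, \tag{3.1}$$
accept the step: $s_k=d_k$ and $x_{k+1}=x_k+d_k$. Otherwise reject it: $s_k=\tau d_k$ and $x_{k+1}=x_k$.

*Step 3.* Compute $B_{k+1}$ by (2.1) and (2.2). Increase $k$ by one and return to Step 1.

An accepted step costs one evaluation and a rejected step at most two. If $\sigma\ge30nL$, every iteration costs one.

Put $\lambda_k=\sigma\|d_k\|$. A global minimizer in Step 1 satisfies

$$(B_k+\lambda_kI)d_k=-g(x_k),\qquad B_k+\lambda_kI\succeq0; \tag{3.2}$$

see [4, Theorem 3.1]. From Lemma 2.1, A1 and $\sigma\ge L$ we obtain

$$H(x_k)\succeq-\lambda_kI,\qquad H(x_k+d_k)\succeq-2\lambda_kI. \tag{3.3}$$

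In particular, the algorithm stops only at a point where $g=0$ and $H\succeq0$. Let $\mathcal A$ be the set of indices of accepted steps.

**Lemma 3.1.** *Under* A1 *and* A2, *every completed iteration satisfies*

$$\|g(x_k+d_k)\|\le(\eta_k+\tfrac32\lambda_k)\|d_k\|, \tag{3.4}$$

*and $\eta_k>\lambda_k/3$ if $k\notin\mathcal A$. After any number $K$ of iterations,*

$$\sum_{k<K}\eta_k\le2e_0+10nL\sum_{k<K,\ k\in\mathcal A}\|d_k\|. \tag{3.5}$$

*Proof.* By (3.2) and A1, the vector $g(x_k+d_k)$ differs from $(H(x_k)-B_k)d_k-\lambda_kd_k$ by at most $L\|d_k\|^2/2$. This gives (3.4). Similarly,

$$\begin{aligned}
f(x_k+d_k)-f(x_k)&\le-\tfrac12d_k^T(B_k+\lambda_kI)d_k-\tfrac12\lambda_k\|d_k\|^2+\tfrac12\eta_k\|d_k\|^2+\tfrac L6\|d_k\|^3\\
&\le-(\lambda_k/3-\eta_k/2)\|d_k\|^2.
\end{aligned}$$

If $\eta_k\le\lambda_k/3$, the decrease is at least $\lambda_k\|d_k\|^2/6$, while $\|g(x_k+d_k)\|\le2\lambda_k\|d_k\|$. Hence (3.1) holds.

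For a rejected step we therefore have $5nL\|s_k\|\le\lambda_k/6<\eta_k/2$. Summing (2.3) yields (3.5). □

We add one condition for the global results.

**Assumption.**

A3. $f(x_0)-\inf f\le\Delta<\infty$.

**Theorem 3.1.** *Let* A1–A3 *hold and let $\varepsilon>0$. Algorithm LSR1 reaches an index*

$$K\le\frac{12e_0}{\sqrt{\sigma\varepsilon}}+\Big(96\sqrt\sigma+\frac{2880\,nL}{\sqrt\sigma}\Big)\frac{\Delta}{\varepsilon^{3/2}}$$

*at which*

$$\sigma\|d_K\|^2\le\varepsilon/4,\qquad\|g(x_K+d_K)\|\le\varepsilon. \tag{3.6}$$

*This test certifies that $H(x_K+d_K)\succeq-\sqrt{\sigma\varepsilon}\,I$. In particular, with $\sigma=L$ and the initialization* (2.5), *an $\varepsilon$-second-order point is found in $O(n+nT)$ evaluations.*

*Proof.* The certificate follows from (3.3). Put $\delta=\sqrt{\sigma\varepsilon}$ and $\rho=\sqrt{\varepsilon/\sigma}$, and consider any initial sequence of iterations at which (3.6) fails.

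By (3.1), each accepted step among them decreases $f$ by at least $\varepsilon\|d_k\|/48$. The accepted steps thus have total length at most $48\Delta/\varepsilon$, and at most $96\Delta/(\varepsilon\rho)$ of them are longer than $\rho/2$.

Every other iteration has $\eta_k>\delta/6$. For a rejected step longer than $\rho/2$, this follows from $\eta_k>\lambda_k/3$. If $\|d_k\|\le\rho/2$, then $\|g(x_k+d_k)\|>\varepsilon$, and (3.4) gives $\eta_k>2\delta-3\delta/4$.

By (3.5), the number of these other iterations is at most $(6/\delta)(2e_0+480nL\Delta/\varepsilon)$. Adding the two counts proves the theorem. □

We now let the algorithm run indefinitely. Lemma 3.1 shows that

$$\sum_{k\in\mathcal A}\|d_k\|<\infty\quad\Longrightarrow\quad\sum_k(\eta_k+\lambda_k)<\infty. \tag{3.7}$$

**Theorem 3.2.** *Let* A1–A3 *hold, and suppose that Algorithm LSR1 does not stop. Then every limit point $x_*$ of $\{x_k\}$ satisfies $g(x_*)=0$ and $H(x_*)\succeq0$.*

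*Proof.* By (3.1) and A3, the lengths $\|x_{k+1}-x_k\|$ tend to zero.

Suppose that $\|g\|\ge\mu>0$ on a ball of radius $2R$ about $x_*$. By (3.1), the accepted steps ending in this ball have finite total length. Choose $k$ with $\|x_k-x_*\|<R/2$, so late that the remainder of this total is below $R/2$ and all later accepted steps are shorter than $R$. By induction, all later iterates stay within distance $R$ of $x_*$. Thus (3.7) applies. Together with (3.4), it gives $d_k\to0$ and $g(x_k+d_k)\to0$, a contradiction.

Suppose next that $H(x_*)$ has a negative eigenvalue. By (3.3), $\lambda_k$ is bounded away from zero whenever $x_k$ is near $x_*$. For large $k$, every step from such a point is therefore rejected, so the sequence becomes constant at such a point. Then (3.7) gives $\lambda_k\to0$, again a contradiction. □

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that $H(x_*)$ is positive definite at some limit point $x_*$. Then $x_k\to x_*$, all steps from some index $k_0$ on are accepted, and*

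$$\sum_{k\ge k_0}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}<\infty.$$

*In particular, the convergence is Q-superlinear.*

*Proof.* By Theorem 3.2, $x_*$ is an isolated limit point. Since $x_{k+1}-x_k\to0$, the whole sequence converges to it.

Put $\phi_k=(f(x_k)-f(x_*))^{1/2}$, a nonincreasing sequence. There is a constant $A$ such that $\|x_k-x_*\|\le A\phi_k$ and $\phi_k\le A\|g(x_k)\|$ for large $k$. Let $k\in\mathcal A$ be large. If $\phi_{k+1}<\phi_k/2$, then

$$\|d_k\|\le2A\phi_k\le4A(\phi_k-\phi_{k+1}).$$

Otherwise (3.1) gives

$$\|d_k\|\le12A\,\frac{\phi_k^2-\phi_{k+1}^2}{\phi_{k+1}}\le36A(\phi_k-\phi_{k+1}).$$

Hence (3.7) applies. The numbers $\zeta_k=\eta_k+\frac32\lambda_k$ are summable, and $d_k\to0$.

Let $H\succeq\mu I$ near $x_*$, with $\mu>0$. By (3.4), for large $k$,

$$f(x_k)-f(x_k+d_k)\ge(\mu/2-\zeta_k)\|d_k\|^2.$$

The right side of (3.1) is $o(\|d_k\|^2)$, so all late steps are accepted. For these steps,

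$$\mu\|x_{k+1}-x_*\|\le\|g(x_{k+1})\|\le\zeta_k(\|x_k-x_*\|+\|x_{k+1}-x_*\|).$$

The ratio of successive errors is therefore eventually at most $2\zeta_k/\mu$. □

## §4. A lower bound for all deterministic methods

We allow two kinds of query.

- An *ordinary query* names a point $x$ and a vector $p$. It returns $f(x)$, $g(x)$ and $H(x)p$, and costs $1$.
- A *Hessian query* names a point $x$. It returns $f(x)$, $g(x)$ and $H(x)$, and costs $n$.

A deterministic method chooses each query, and its output, as an arbitrary function of $n,x_0,L,\Delta,\varepsilon$ and the previous answers.

**Theorem 4.1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $n\ge61$ and $T=\sqrt L\,\Delta\,\varepsilon^{-3/2}\ge C_1$. For every deterministic method there is a $C^\infty$ function $f$ on $\mathbf R^n$, satisfying* A1, A3 *and $\|H\|\le C_1\sqrt{L\varepsilon}$ everywhere, on which the method spends at least $c_1nT$ before it queries or outputs an $\varepsilon$-second-order point.*

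The hard function decreases along one coordinate inside a thin tube, and increases along that coordinate outside it. The wall of the tube therefore grows in height. To keep the derivatives bounded, most of this height is carried by nested wide chambers, each with a narrow exit at an unknown place. At about $T$ places the tube is covered by a screen. To pass a screen, a method has to find a new direction of negative curvature.

Throughout this section, $C$ denotes an absolute constant whose value may change.

### 4.1. Construction

Put $b=\lfloor(n-1)/3\rfloor\ge20$ and write $x=(t,u,w)$, where

$$t\in\mathbf R,\qquad u=(u^0,u^1)\in\mathbf R^b\times\mathbf R^b,\qquad w\in\mathbf R^{n-1-2b}.$$

Block superscripts are read modulo $2$. Note that $w$ has at least $b$ coordinates.

Let $\chi$ be the smooth function that equals $0$ for $s\le0$, equals $1$ for $s\ge1$, and is given in between by

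$$\chi(s)=\Big(1+\exp\Big(\frac1s-\frac1{1-s}\Big)\Big)^{-1}.$$

It satisfies $\chi'\ge8\chi(1-\chi)$. Put $\kappa(s)=\int_{-\infty}^s\chi$, so that $\kappa(s)=s-\frac12$ for $s\ge1$.

**Scales.** Set $N_0=m_0=1$ and $R_{-1}=R_{-2}=1$, and define

$$m_j=1+\lceil N_{j-1}^{1/10}\rceil,\quad N_j=m_jN_{j-1}\qquad(j\ge1),$$

$$R_j=16^{j+1}N_j^{2/3},\quad \ell_j=16^{j+1}N_j^{3/4}\qquad(j\ge0).$$

Then $N_{j-1}^{11/10}\le N_j\le3N_{j-1}^{11/10}$, and $N_j$ grows doubly exponentially. Comparing exponents gives

$$\sum_{j\ge1}\frac{\ell_j}{N_{j-1}}\le C,\qquad\sum_{j\ge0}\frac{N_{j+1}}{R_j^2}\le C, \tag{4.1}$$

$$R_j\le CN_j,\qquad N_j\le CR_{j-2}^2,\qquad\frac{N_{j+1}}{\ell_j}\le C\frac{N_j}{R_{j-1}}. \tag{4.2}$$

Moreover, $R_j/R_{j-1}=16m_j^{2/3}$ and $N_{j+1}\le3m_j^{13}$. Since $b\ge20$,

$$bN_{j+1}\Big(\frac{4R_{j-1}}{R_j}\Big)^b\le3b\,4^{-b}m_j^{13-2b/3}<1. \tag{4.3}$$

**Chambers.** The tube has a center $c(t)\in\mathbf R^{2b}$, a radius $\rho(t)\ge1$ and a screen parameter $\theta(t)\in[0,1]$. We define them on consecutive intervals $[t_0,t_0+\ell)$, called *phases*. A quantity that is *changed* from $\alpha$ to $\beta$ in a phase equals $\alpha+(\beta-\alpha)\chi((t-t_0)/\ell)$ there. Otherwise $c$, $\rho$ and $\theta$ stay constant.

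A *chamber* $Q$ of level $j$ is an interval beginning at a time $t_Q$ with $\rho=R_j$ and $\theta=0$. Write $c_Q=c(t_Q)$. The chamber consists of the following parts, and each of its own phases has length $\ell_j$.

1. A *narrowing* phase changes $\rho$ to $R_{j-1}$.
2. If $j\ge1$, the following sequence occurs $m_j$ times:
   - a chamber of level $j-1$, called a *child* of $Q$, which ends with $\rho=R_{j-2}$;
   - a *move*, which is a phase changing the block $c^j$ to a *target* $v$ with $\|v-c_Q^j\|\le R_j/2$;
   - a *widening* phase, which changes $\rho$ to $R_{j-1}$ and $c^{j-1}$ back to $c_Q^{j-1}$.

   If $j=0$, there are instead three phases: $\theta$ is changed to $1$, a move of the block $c^0$ is made as above, and $\theta$ is changed back to $0$.
3. A *closing* phase leaves $c$, $\rho$ and $\theta$ unchanged.

Fix $J\ge1$ and $1\le m\le m_J$. The *top chamber* $[0,Y)$ has level $J$ and begins with $c=0$. It has only $m$ children and no closing phase. It contains

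$$N=mN_{J-1}$$

chambers of level $0$. Outside $[0,Y)$, extend $c$, $\rho$ and $\theta$ continuously by constants. The targets will be chosen in Section 4.3. The times of the phases do not depend on them.

**Heights.** For a chamber $Q$ of level $j$, put $\beta_Q(t)=N_j+2(t-t_Q)$. If $Q$ has a parent $P$, then $\beta_P-\beta_Q$ is a positive constant. Let $h_Q(t)$ equal this constant on $Q$ until the closing phase, in which it is changed to $0$. Let $h_Q=0$ outside $Q$. Sums over $Q$ below exclude the top chamber. Define

$$h(t)=\begin{cases}2N_J\,\kappa(1+t/N_J),&t<0,\\[2pt] N_J+2t-\sum_Qh_Q(t)-2\kappa(t-Y),&t\ge0.\end{cases}$$

By telescoping, $h=\beta_Q$ in the own phases of $Q$ other than the closing phase. In the closing phase, $h=\beta_P-h_Q$.

**The function.** Attach a unit vector $a_i$ in the $w$-space to the $i$th chamber of level $0$. Put $X=\theta(t)\cos^2(a_i^Tw)$ in that chamber, and $X=0$ outside all such chambers. With $j$ the level of $Q$, put

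$$W=\chi\Big(\frac{\|u-c(t)\|}{\rho(t)}-1\Big),\qquad W_Q=\chi\Big(\frac{\|u-c_Q\|}{R_j}-1\Big).$$

Finally, define

$$F(x)=-t+2\kappa(t-Y)+R_J\,\kappa\Big(\frac{\|u\|}{R_J}-1\Big)+\sum_Qh_Q(t)W_Q+h(t)\big(W+(1-W)X\big). \tag{4.4}$$

Let $S(t)=\{u:\|u-c(t)\|\le2\rho(t)\}$ be the section of the tube. Then $W=1$ outside $S(t)$, and $W_Q=1$ outside $S(t_Q)$. At phase boundaries, derivatives of individual terms are taken from the right.

### 4.2. Properties of the function

The next two lemmas hold for every choice of the targets and of the vectors $a_i$.

**Lemma 4.1.**

(a) *A chamber of level $j$ has length at most $CN_j$, and $Y\le CN$.*

(b) *If $t$ lies in a chamber $Q$ of level $j$, then $S(t)\subset S(t_Q)$. After the narrowing phase, $S(t)$ lies within distance $R_j$ of $c_Q$.*

(c) *On $[0,Y)$ we have $h\ge1$ and $2\le h'\le Ch/\rho$.*

(d) *The function $F$ is $C^\infty$, its second and third derivatives have norm at most $C$, and $F(0)-\inf F\le CN$.*

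*Proof.* (a) The lengths $D_j$ of the chambers below the top satisfy $D_0=5\ell_0$ and $D_j\le m_j(D_{j-1}+4\ell_j)$. Divide by $N_j$ and use (4.1). Similarly, $Y\le m(D_{J-1}+4\ell_J)\le CN$.

(b) We use induction on $j$. The narrowing phase only shrinks the section. A child ends with the same block $c^j$ as it began with, and it displaces $c^{j-1}$ by at most $R_{j-1}/2$. In the later own phases of $Q$, and at the start of each child, we thus have

$$\|c-c_Q\|+2\rho\le R_j/2+5R_{j-1}/2<R_j.$$

The induction hypothesis covers the times inside a child.

(c) Consider an own phase of a chamber of level $j$. If it is not the closing phase, then $R_{j-2}\le\rho\le R_j$, $N_j\le h\le CN_j$ and $h'=2$. In the closing phase,

$$\rho=R_{j-1},\qquad N_j\le h\le CN_{j+1},\qquad2\le h'\le2+CN_{j+1}/\ell_j.$$

In both cases the claim follows from (4.2).

(d) Since $\chi$ is flat at $0$ and $1$, smoothness needs checking only at the times $t_Q$. There $h$ and $h_Q$ jump by opposite amounts, and $W-W_Q$ vanishes to infinite order. Hence $F$ is smooth.

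The estimates in (c), together with (4.2), give

$$h\le C\rho^2,\qquad|h'|\le C\rho,\qquad|h''|+|h'''|\le C.$$

These bounds also hold for $t<0$ and $t\ge Y$. In a phase of level $j$, the center and radius change by at most $R_j$ over a length $\ell_j\ge R_j\ge\rho$. Therefore $\|c^{(k)}\|+|\rho^{(k)}|\le C\rho^{1-k}$ and $\|D^kW\|\le C\rho^{-k}$ for $k=1,2,3$. Where $\theta>0$, we have $\rho=1$ and $h\le C$, and the first three derivatives of $X$ are bounded. The product rule now bounds the second and third derivatives of the last term in (4.4).

For a chamber of level $j$, the second and third derivatives of $h_QW_Q$ are at most $CN_{j+1}/R_j^2$. Each $t$ lies in at most one chamber of each level, so (4.1) bounds their sum. The remaining terms have bounded second and third derivatives.

Finally, $F(0)=0$ and $F\ge-t+2\kappa(t-Y)\ge-Y-1$. □

**Lemma 4.2.** *There is an absolute constant $\omega\in(0,1)$ such that every point with*

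$$\|\nabla F(x)\|\le\omega,\qquad\nabla^2F(x)\succeq-\omega I \tag{4.5}$$

*satisfies $t\ge Y$ and $u\in S(t)$.*

*Proof.* Assume (4.5), with $\omega$ small. We exclude three cases.

*Case 1: $t<0$.* Here $c=0$, $\rho=R_J$ and $X=0$. Thus $\|\nabla_uF\|\ge W$ and $\partial_tF=-1+h'W\le-1+2W$. It follows that $\|\nabla F\|\ge1/3$.

*Case 2: $t\ge0$ and $u\notin S(t)$.* Here $W=1$ near $x$. Since $h_Q'\le0$,

$$\partial_tF=1-\sum_Qh_Q'(1-W_Q)\ge1.$$

*Case 3: $0\le t<Y$ and $u\in S(t)$.* Consider the terms of (4.4) that depend on $u$, other than the last. By Lemma 4.1(b), each either vanishes near $x$ or, in a narrowing phase, is a nondecreasing function of $\|u-c\|$ that does not depend on $t$. Hence

$$\frac h\rho(1-X)\chi'\le\|\nabla_uF\|\le\omega, \tag{4.6}$$

where $\chi'$ is evaluated at $\|u-c\|/\rho-1$. With $Z=(1-W)X$, we also have

$$\partial_tF=-1+h'W+h(1-X)\partial_tW+h'Z+h(1-W)\partial_tX. \tag{4.7}$$

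Since $|\partial_tW|\le C\chi'/\rho$, the third term is at most $C\omega$ in absolute value.

If $\theta=0$, then $Z$ and the last two terms of (4.7) vanish. Suppose that $\theta>0$, so that $1\le h\le C$ and $h'=2$. Put $\alpha=a_i^Tw$. The first and second derivatives of $F$ in the direction $a_i$ are

$$-h(1-W)\theta\sin2\alpha\qquad\text{and}\qquad-2h(1-W)\theta\cos2\alpha.$$

Because $\cos^2\alpha\le|\sin2\alpha|+\max\{\cos2\alpha,0\}$, condition (4.5) gives $Z\le2\omega$. The function $\theta$ is nonnegative with bounded second derivative, so $|\theta'|\le C\sqrt\theta$. The last term of (4.7) is therefore at most $C\sqrt Z$ in absolute value.

In either situation, $Z\le2\omega$ and

$$|h'W-1|\le C\sqrt\omega.$$

For small $\omega$, this gives $h'W\ge1/2$ and, since $h'\ge2$, also $W\le3/5$. Hence $X\le5\omega\le1/2$ and $\chi'\ge8W(1-W)\ge2W$. By (4.6) and Lemma 4.1(c),

$$\omega\ge\frac h\rho W\ge\frac{h'W}C\ge\frac1{2C}.$$

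This is false for a sufficiently small absolute constant $\omega$. □

### 4.3. Choice of the hidden data

Put $q=\lfloor b/2\rfloor$, so that $q\ge n/7$. Divide the queries of a method into consecutive *batches*. A batch ends with its first Hessian query or its $q$th query, whichever comes first. Thus a batch has at most $q$ queries and costs at least $q$. We regard the output as one more query, and append arbitrary queries if the method stops early.

**Lemma 4.3.** *For every deterministic method, the targets and the vectors $a_i$ can be chosen so that no query in the first $N$ batches of its run on $F$ satisfies* (4.5).

*Proof.* Let $[t_i,t_i')$ be the move in the $i$th chamber of level $0$, and put $t_{N+1}=\infty$. No move precedes $t_1$. Define $F_i$ by making two replacements in (4.4):

- replace $\cos^2(a_i^Tw)$ by $1$;
- for $t\ge t_i$, replace $W$, and every $W_Q$ with $t_Q>t_i$, by $1$.

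The function $F_i$ is smooth, because $\theta-1$ vanishes to infinite order at $t_i$ and the later jumps of $h$ and $h_Q$ cancel. It depends only on $a_1,\dots,a_{i-1}$ and on the targets of moves before $t_i$.

We answer every query of batch $i$ except the last one from $F_i$. When the last query has been posed, and before answering it, we make two choices.

First, we choose $a_i$ orthogonal to the $w$-components of the points $x$ and vectors $p$ in the other queries of the batch. This imposes at most $2(q-1)<b$ linear conditions.

Second, we choose in order the targets of all moves that begin in $[t_i,t_{i+1})$. Consider such a move in a chamber $Q$ of level $j$. Let $P$ be the parent of $Q$, or $Q$ itself if it is the top chamber. We require the target $v$ to satisfy

$$\|v-u^j\|>2R_{j-1} \tag{4.8}$$

for every query $(t,u,w)$ in every batch $i'\le i$ with $t_{i'}\in P$. There are at most $bN_{j+1}$ such queries. By (4.3), the excluded balls have smaller total volume than the admissible ball of radius $R_j/2$. Hence a target exists.

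*Claim.* Let $(t,u,w)$ be a query of batch $i$ with $t\ge t_i'$. For all later choices obeying these rules, $u\notin S(t)$. Moreover, $u\notin S(t_Q)$ for every chamber $Q$ that contains $t$ and begins after $t_i$.

To prove the claim, let $P$ be the smallest chamber containing both $t_i$ and $t$, taking the top chamber if $t\ge Y$. Let $j$ be its level. Any chamber $Q$ as in the claim is a proper descendant of $P$.

Suppose first that $t$ is not in one of the own moves of $P$. The last own move of $P$ before $t$ begins no earlier than $t_i$, so its target $v$ satisfies (4.8) for our query. If $t$ lies in no child of $P$, then $c^j(t)=v$ and $\rho(t)\le R_{j-1}$, so $u\notin S(t)$. If $t$ lies in a child $Q$, then $c_Q^j=v$ and $\rho(t_Q)=R_{j-1}$, so $u\notin S(t_Q)$. Lemma 4.1(b) then gives the claim.

Suppose instead that $t$ is in an own move of $P$. Then $j\ge1$, and this move follows a child $Q$. The last own move of $Q$ begins no earlier than $t_i$, and $t_i$ lies in the parent of $Q$. Its target $v$ therefore satisfies $\|v-u^{j-1}\|>2R_{j-2}$. During the present move, $c^{j-1}=v$ and $\rho=R_{j-2}$, so $u\notin S(t)$. No proper descendant of $P$ contains $t$. This proves the claim.

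By the claim, $F$ and $F_i$ have the same value and derivatives at every query of batch $i$ with $t\ge t_i'$. For $t<t_i'$, the function $F$ is determined by the choices already made. We can therefore answer the last query of the batch exactly.

It remains to check the earlier answers of the batch for $t<t_i'$. There $F-F_i$ is zero before the $i$th chamber of level $0$, and within that chamber it equals

$$-h(1-W)\theta\sin^2(a_i^Tw).$$

At each of these queries, $a_i^Tw=0$. The difference thus has zero value and gradient. Its Hessian is a multiple of $a_ia_i^T$ in the $w$-block, which annihilates the queried vector $p$.

All answers are therefore those of the final function $F$. Since the method is deterministic, the queries are exactly those it makes on $F$. By the claim, every such query with $t\ge Y$ has $u\notin S(t)$. Lemma 4.2 completes the proof. □

*Proof of Theorem 4.1.* Let $C_0\ge1$ be a constant for which Lemma 4.1(d) holds. Put

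$$\gamma=\frac{C_0}\omega\sqrt{\frac\varepsilon L},\qquad f(x)=\frac{L\gamma^3}{C_0}F\Big(\frac{x-x_0}\gamma\Big).$$

The Hessian of $f$ is $L$-Lipschitz and has norm at most $(C_0/\omega)\sqrt{L\varepsilon}$. A point satisfying (1.3) for $f$ corresponds to a point satisfying (4.5) for $F$. Also $f(x_0)-\inf f\le L\gamma^3N$, which is at most $\Delta$ if

$$N\le T':=(\omega/C_0)^3T.$$

Take $C_1=(C_0/\omega)^3$, so that $T'\ge1$. Choose $J$ with $N_{J-1}\le T'<N_J$, and put $m=\lfloor T'/N_{J-1}\rfloor$. Then $T'/2\le N\le T'$.

A method for $f$ induces one for $F$. By Lemma 4.3, it spends at least $qN\ge nT'/14$ before reaching (1.3). □

Theorems 3.1 and 4.1 together determine the complexity.

**Corollary 4.1.** *Let $n\ge61$ and $T\ge C_1$. Among deterministic methods, the least worst-case number of evaluations needed to find an $\varepsilon$-second-order point under* A1 *and* A3 *is $\Theta(nT)$, with absolute constants. Algorithm LSR1, with $\sigma=L$ and the initialization* (2.5), *attains this order.*

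The factor $n$ is due to asking for a second-order guarantee deterministically. The functions of Theorem 4.1 satisfy $\|H\|=O(\sqrt{L\varepsilon})$. On them, gradient descent reaches $\|g\|\le\varepsilon$ in $O(T)$ evaluations. Randomly perturbed gradient descent [10] reaches (1.3) with constant probability in $O(T\log^4(nT))$ evaluations.

## §5. Concluding remarks

An SR1 update with positive denominators can maintain a lower bound on the Hessian. The resulting method has only second-order critical limit points, converges Q-superlinearly at nondegenerate minimizers, and has the best deterministic worst-case order in the range of Corollary 4.1.

The method needs a valid Lipschitz constant and a valid initial lower bound. Our analysis counts evaluations in exact arithmetic, ignores the cost of the subproblems, and has not been accompanied by numerical tests. Two questions remain: whether the same guarantees can be obtained when $L$ is estimated adaptively, and how far the threshold $n\ge61$ can be lowered.
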